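# Two-way Line Networks with Fluctuating, Locally Known Gains: The Cost of the Second Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice codes allow two users to exchange messages over a line of full-duplex relays at nearly the one-way capacity in both directions, provided the channel gains are fixed and known. We ask how steady the gains must be, and whether the answer depends on the number of relays. In our model the real gains are independent across links and time, uniform on $[1-\delta,1+\delta]$ with $0<\delta\le\frac12$, and each is observed only at the receiver it enters. We derive an outer bound that holds for all codes, including adaptive ones. When all links have signal-to-noise ratio $P$, it determines the capacity region to within $O(1+\log(1+\beta))$ bits, where $\beta=\log(1+\delta\sqrt P)$, uniformly in the number of relays. To this accuracy the symmetric capacity is $\frac12\log(1+P)-\beta/3$ with one relay, and $\frac12\log(1+P)-\beta/2$ with two or more. For any fixed $\delta$, one relay therefore supports $2/3$ of a degree of freedom per direction, while two relays support only the $1/2$ obtained by taking turns. For one and two relays we also approximate the capacity region under arbitrary powers and noise variances, with an additional gap of $\frac12\log(1/\delta)$ in the two-relay case.

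## I. Introduction

A relay that hears two codewords of the same lattice can decode their sum without decoding either of them. On the Two-way Relay Channel $1\leftrightarrow2\leftrightarrow3$ this lets both users operate close to the one-way capacity [2], [3]. Song, Devroye, Shao and Ngo [1] showed that the benefit survives a second relay. On the line $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ with unit gains, their scheme is within $\frac12\log3$ bit of the symmetric capacity.

These schemes need the two codewords to arrive at exactly the intended amplitudes. Suppose instead that the gains fluctuate slightly, and that each node measures only the gains into its own receiver. One-way communication is hardly affected, since every relay can decode. We ask how much of the two-way benefit remains.

**Past work.** Compute-and-Forward [4] treats the mismatch between gains and integer coefficients as noise. Niesen and Whiting [5] bounded the resulting loss in degrees of freedom for that scheme. The loss can be reduced when the transmitters know the gains [5], [6]. Alternatively, when the final decoders know all gains, quantizing relays come within an SNR-independent gap of the cut-set bound [7], [8]. Neither kind of knowledge is free in our model, although nodes may spend channel uses to communicate gains.

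The closest converse is the aligned image sets bound of Davoodi and Jafar [9] for broadcast channels with imprecise transmitter knowledge. They list two-way relay networks among the settings that are not understood under channel uncertainty. Their method was later applied to layered multi-hop interference networks [10]. Our Lemma 1 is an entropic form of their basic estimate. We combine it with a conditionally independent copy, a device familiar from [11]. The achievability proofs draw on partial decoding combined with compression [12], and on forwarding quantized channel state together with the signal [13].

**Contributions.** We prove an outer bound for any number of relays and arbitrary powers and noise variances. Its main step shows that a relay which carries more traffic than it can decode, beyond an allowance of about $\log(1/\delta)$ bits, must also transmit that much of its own randomness. A neighboring relay has to receive this randomness. What one relay saves is thus charged to the other, and the savings cancel.

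For identical nodes, we match the bound on lines of every length up to $O(1+\log(1+\beta))$ bits. In particular, the cut-set bound is within a bounded gap of capacity if and only if $\delta\sqrt P$ is bounded. For fixed $\delta$, the degrees of freedom per direction fall from $2/3$ to $1/2$ when the second relay is added, and further relays cost none. For fixed $\delta$ and arbitrary powers and noise variances, we match the bound for one and two relays up to a gap that is doubly logarithmic in the SNR. We are not aware of an earlier outer bound for these channels whose degrees of freedom are below those of the cut-set bound.

**Outline.** Section II collects notation and tools, and Section III gives the model. Section IV proves the outer bound. Section V treats one relay and introduces the scheme that Section VI adapts to two relays. Section VII treats longer lines, and Section VIII concludes.

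## II. Preliminaries on codes and notation

### A. Notation

Logarithms are base 2, $C(x)=\frac12\log(1+x)$, and $[x]^+=\max(x,0)$. Note that $C(x/K)\ge C(x)-\frac12\log K$ for $K\ge1$. All constants implied by $O(\cdot)$ are absolute. A sequence $(X_1,\dots,X_n)$ is written $\mathbf X$, and we put $X^t=(X_1,\dots,X_t)$ and $X_t^n=(X_t,\dots,X_n)$. For a set $\mathcal A$ of rate pairs, let
$$\mathcal A\ominus g=\{([R_a-g]^+,[R_b-g]^+):(R_a,R_b)\in\mathcal A\}.$$

### B. Gaussian codes and lattice codes

We use three standard facts [14], [15].

- **(F1)** Let $Y=G_1x_1+G_2x_2+Z$, where the receiver knows the gains $G_i\ge\frac12$. Suppose $(G_1,G_2,Z)$ is i.i.d. over time and independent of the codewords, with $E[Z^2|G_1,G_2]\le\sigma^2$. Independent Gaussian codebooks of variances $Q_i$ and rates $r_i$ are decodable if $r_i<C(Q_i/4\sigma^2)$ for each $i$ and $r_1+r_2<\max_i C(Q_i/4\sigma^2)$. With one transmitter, only its individual condition is needed.
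- **(F2)** For prime $p$, a random linear code over $\mathbb F_p$ is decodable under i.i.d. additive noise $e$ at every rate below $\log p-H(e)$. By Construction A, it is a nested lattice code with coarse lattice $p\mathbb Z^n$.
- **(F3)** An integer random variable with second moment $\sigma^2$ has entropy at most $\frac12\log 2\pi e(\sigma^2+\frac1{12})$.

### C. A technical lemma

The next lemma says that a large vector which is nearly orthogonal to the gain vector carries much information about the gains. It is proved in the Appendix.

**Lemma 1.** *Let $G^-,G^+$ be independent and uniform on $[1-\delta,1+\delta]$, and put $G=(G^-,G^+)$. Let $\Delta=(\Delta^-,\Delta^+)$ be jointly distributed with $G$, with $E(G^-\Delta^-+G^+\Delta^+)^2\le2$ and $0<E|\Delta^+|<\infty$. Then*
$$h(\Delta^+)-I(\Delta;G)\le\log\frac1\delta+5+\log\log\left(1+\delta E|\Delta^+|\right).$$

## III. Channel Model

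Nodes $1,\dots,L+2$ lie on a line, and Nodes $2,\dots,L+1$ are relays. All nodes are full-duplex. At time $t$, Node $k$ receives
$$Y_k(t)=G_{k-1,k}(t)X_{k-1}(t)+G_{k+1,k}(t)X_{k+1}(t)+Z_k(t),$$
where terms involving nonexistent nodes are omitted. The noise is $\mathcal N(0,N_k)$, and the gains are uniform on $[1-\delta,1+\delta]$ with $0<\delta\le\frac12$. All gains and noises are independent. Setting $L=2$ and $\delta=0$ gives the channel of [1].

Node $k$ observes $Y_k(t)$ and its incoming gains $G_{k\pm1,k}(t)$. Node 1 sends a message $w_a$ of rate $R_a$ to Node $L+2$, which sends a message $w_b$ of rate $R_b$ to Node 1. The messages are independent and uniform.

Each input $X_k(t)$ is a function of the past observations of Node $k$ and of its message, if it has one. The users may therefore adapt. The power constraints are $\frac1n\sum_tEX_k(t)^2\le P_k$. Each user decodes from its own observations and message. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

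Put $c_{jk}=C(P_j/N_k)$ for neighbors $j,k$. For a relay $k$, put
$$\rho_k=\frac{\max(P_{k-1},P_{k+1})}{N_k},\qquad M_k=C(\rho_k).$$
With $\rho=\max_k\rho_k$, define
$$\lambda=\log\frac1\delta,\qquad\beta=\log(1+\delta\sqrt\rho),\qquad\gamma=7+\log(1+\beta).$$
For $\theta\ge0$, let $\mathcal R(\theta)$ be the set of nonnegative pairs satisfying
$$R_a\le\min_kc_{k,k+1},\qquad R_b\le\min_kc_{k+1,k},\tag{1}$$
$$2R_a+R_b\le M_k+c_{k,k+1}+\theta,\qquad R_a+2R_b\le M_k+c_{k,k-1}+\theta,\tag{2}$$
$$R_a+R_b\le\tfrac12(M_k+M_{k+1})+\theta.\tag{3}$$
Here (2) is imposed for every relay $k$, and (3) for every two adjacent relays $k,k+1$. Thus (3) first appears when $L=2$. If one of the rates is zero, (1) implies (2) and (3).

## IV. The Outer Bound

### A. Splitting the noise

For each link $j\to k$, define the *link signal*
$$U_{jk}(t)=X_j(t)+Z_{jk}(t),\qquad Z_{jk}(t)\sim\mathcal N(0,N_k/9).$$
We realize the channel as
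$$Y_k=\sum_{j=k\pm1}G_{jk}U_{jk}+W_k,\qquad W_k=\xi_k\sqrt{N_k\Big(1-\tfrac19\sum_{j=k\pm1}G_{jk}^2\Big)},$$
where $\xi_k$ is standard Gaussian and all the new noises are independent. Given the gains, the total noise at Node $k$ is $\mathcal N(0,N_k)$, so the channel law is unchanged. The conditional variance of $W_k$ lies in $[N_k/2,N_k]$.

Let $S_k$ consist of the incoming gains of Node $k$, the noise $\xi_k$, and the *outgoing* link noises $Z_{k,k\pm1}$, at all times. Let $\Omega_k$ consist of both messages and all $S_j$ with $j\ne k$. For a code of length $n$, define
$$h_k=\tfrac12\log(2\pi eN_k/9),\qquad\eta_{jk}=\tfrac1nh(\mathbf U_{jk}|\Omega_j)-h_k.$$
The quantity $\eta_{jk}$ is the rate at which Node $j$ sends its own randomness to Node $k$. It is nonnegative, because every symbol of $\mathbf U_{jk}$ contains fresh link noise. The fresh noise and the power constraints also make the entropies of link signals below finite.

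Fix an edge $(k,k+1)$ and abbreviate
$$\mathbf F=\mathbf U_{k,k+1},\qquad\mathbf V=\mathbf U_{k+1,k},\qquad B=(w_b,S_{k+1},\dots,S_{L+2}).$$
By induction on time, the observations of all nodes to the right of $k$ through time $t$ are functions of $(B,F^t)$, and $V^t$ is a function of $(B,F^{t-1})$. The mirror statements hold on the left. We bound the normalized entropy of the edge,
$$\Phi_k=\tfrac1nh(\mathbf F,\mathbf V)-h_k-h_{k+1},$$
from both sides.

### B. The entropy of an edge

**Lemma 2.** *For any sequence of codes with vanishing error probability and every edge,*
$$R_a+\eta_{k,k+1}\le c_{k,k+1}+2+o(1),\qquad R_b+\eta_{k+1,k}\le c_{k+1,k}+2+o(1),\tag{4}$$
$$R_a+R_b+\eta_{k,k+1}+\eta_{k+1,k}\le\Phi_k+o(1).\tag{5}$$

*Proof.* The estimate of $w_a$ is a function of $(B,\mathbf F)$, and $\Omega_k$ contains $(w_a,B)$. By Fano's inequality,
$$h(\mathbf F|B)-h(\mathbf F|\Omega_k)\ge I(w_a;\mathbf F|B)\ge nR_a-o(n).$$
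Since $(B,F^{t-1})$ determines $V^t$, it follows that
$$n(R_a+\eta_{k,k+1}+h_{k+1})-o(n)\le h(\mathbf F|B)\le\sum_th(F_t|F^{t-1},V^t).$$
The mirror argument, after dropping $F_t$ from the conditioning, gives
$$n(R_b+\eta_{k+1,k}+h_k)-o(n)\le\sum_th(V_t|V^{t-1},F^{t-1}).$$
The two right-hand sides add up to $h(\mathbf F,\mathbf V)$, which proves (5). By the power constraint, the first is at most $n\big(h_{k+1}+C(9P_k/N_{k+1})\big)$, and similarly for the second. This proves (4). ∎

**Lemma 3.** *If Node $k$ is a relay, then every code satisfies*
$$\Phi_k\le M_k+\lambda+\gamma+2\eta_{k,k+1}.\tag{6}$$
*Likewise, $\Phi_{k-1}\le M_k+\lambda+\gamma+2\eta_{k,k-1}$.*

*Proof.* By symmetry it suffices to prove (6). Write $\Omega=\Omega_k$, $\eta=\eta_{k,k+1}$, $\mathbf U=\mathbf U_{k-1,k}$, and $G_t=(G_t^-,G_t^+)=(G_{k-1,k}(t),G_{k+1,k}(t))$. Let
$$T_t=\big(U_{k,k-1}(t),\,F_t,\,G_t,\,Y_k(t)\big)$$
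be the relay's outgoing link signals and observations at time $t$. Then $X_k(t)$ is a function of $T^{t-1}$, and $(U_t,V_t)$ is a function of $(\Omega,T^{t-1})$.

*Step 1: What the relay learns.* Given $T^{t-1}$, the first three components of $T_t$ are independent of $\Omega$. Given also these components and $\Omega$, the output $Y_k(t)$ is Gaussian with variance at least $N_k/2$. The average power of $Y_k$ is at most $N_k(1+9\rho_k)$. Hence
$$I(\Omega;\mathbf T)\le\tfrac n2\log\big(2(1+9\rho_k)\big)\le n(M_k+2.1).\tag{7}$$

*Step 2: A copy of the rest of the network.* Draw $\Omega'$ from the conditional law of $\Omega$ given $\mathbf T$, conditionally independently of $\Omega$. Define $(U_t',V_t')$ from $(\Omega',T^{t-1})$ by the functions that define $(U_t,V_t)$. The pairs $(\Omega',\mathbf T)$ and $(\Omega,\mathbf T)$ have the same law, and $\mathbf F$ is part of $\mathbf T$. Therefore
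$$I(\Omega;\mathbf T)=I(\Omega';\mathbf T,\Omega)=I(\Omega';\mathbf F)+I(\Omega';\Omega|\mathbf F)+I(\Omega';\mathbf T|\Omega,\mathbf F).\tag{8}$$
The first term is
$$I(\Omega';\mathbf F)=I(\Omega;\mathbf F)=h(\mathbf F)-n(\eta+h_{k+1}).\tag{9}$$
The sequence $\mathbf V$ is a function of $(\Omega,\mathbf F)$, and $\mathbf V'$ is the same function of $(\Omega',\mathbf F)$. The second term thus satisfies
$$I(\Omega';\Omega|\mathbf F)\ge I(\mathbf V';\mathbf V|\mathbf F)\ge h(\mathbf V|\mathbf F)-\sum_th(V_t'-V_t).\tag{10}$$
Since (8) is finite, each $h(V_t'-V_t)$ exceeds $-\infty$.

*Step 3: The copy reveals the gains.* Put
$$\Delta_t=\frac{(U_t'-U_t,\;V_t'-V_t)}{\sqrt{N_k}},\qquad\Theta_t=(\Omega,\mathbf F,T^{t-1}).$$
As $\Delta_t$ is a function of $(\Omega',\Theta_t)$, the chain rule gives
$$I(\Omega';\mathbf T|\Omega,\mathbf F)\ge\sum_tI(\Delta_t;G_t|\Theta_t)\ge\sum_t\big[I(\Delta_t;G_t)-I(\Theta_t;G_t)\big].$$
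Let $e_t=h(F_t^n|\Omega,T^{t-1})$ and $e_{n+1}=0$. Then
$$
\begin{aligned}
I(\Theta_t;G_t)&\overset{(a)}=I(F_{t+1}^n;G_t|\Omega,T^{t-1},F_t)\\
&\le I(F_{t+1}^n;T_t|\Omega,T^{t-1},F_t)\\
&\overset{(b)}=e_t-h_{k+1}-e_{t+1}.
\end{aligned}
$$
Here (a) holds because $G_t$ is independent of $(\Omega,T^{t-1},F_t)$, and (b) because $h(F_t|\Omega,T^{t-1})=h_{k+1}$. The last expressions sum to $e_1-nh_{k+1}=n\eta$. Hence
$$I(\Omega';\mathbf T|\Omega,\mathbf F)\ge\sum_tI(\Delta_t;G_t)-n\eta.\tag{11}$$

*Step 4: Both copies explain the same output.* Set $W_k'(t)=Y_k(t)-G_t^-U_t'-G_t^+V_t'$. Then
$$G_t^-\Delta_t^-+G_t^+\Delta_t^+=\big(W_k(t)-W_k'(t)\big)/\sqrt{N_k}.$$
Given $\mathbf T$, the variables $W_k(t)$ and $W_k'(t)$ are i.i.d. The second moment of this expression is therefore at most $2EW_k(t)^2/N_k\le2$, so Lemma 1 applies.

The same argument for $V_t$ and $V_t'$ gives $\frac1n\sum_tE(\Delta_t^+)^2\le2\rho+\frac29$. Moreover, $\log\big(1+\delta\sqrt{2\rho+2/9}\big)\le1+\beta$. Since $\log\log(1+\delta x)$ is increasing and concave in $x$, averaging Lemma 1 over $t$ yields
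$$\frac1n\sum_t\big[h(V_t'-V_t)-I(\Delta_t;G_t)\big]\le\tfrac12\log N_k+\lambda+5+\log(1+\beta).\tag{12}$$
Substitute (9)–(11) into (8), and then use (7) and (12). We obtain
$$\tfrac1nh(\mathbf F,\mathbf V)-h_{k+1}-2\eta\le M_k+\lambda+7.1+\log(1+\beta)+\tfrac12\log N_k.$$
Since $\frac12\log N_k\le h_k-0.4$, this proves (6). ∎

**Theorem 4.** *For every $L\ge1$ and arbitrary powers and noise variances, $\mathcal C\ominus\gamma\subseteq\mathcal R(\lambda)$.*

*Proof.* If Node $k$ is a relay, (5) and (6) give
$$R_a+R_b\le M_k+\lambda+\gamma+(\eta_{k,k+1}-\eta_{k+1,k})+o(1).\tag{13}$$
Add the first inequality of (4), use $\eta_{k+1,k}\ge0$, and let $n\to\infty$. This gives
$$2R_a+R_b\le M_k+c_{k,k+1}+\lambda+\gamma+2,$$
and the mirror inequality follows in the same way.

If Node $k+1$ is also a relay, apply the second part of Lemma 3 to it on the same edge:
$$R_a+R_b\le M_{k+1}+\lambda+\gamma+(\eta_{k+1,k}-\eta_{k,k+1})+o(1).\tag{14}$$
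Averaging (13) and (14) cancels the $\eta$ terms and leaves
$$R_a+R_b\le\tfrac12(M_k+M_{k+1})+\lambda+\gamma.$$
Now lower both rates by $\gamma$, stopping at zero. The new pair satisfies (1) by (4). If both new rates are positive, the displayed bounds imply (2) and (3) with $\theta=\lambda$. Otherwise (1) implies them. ∎

## V. Two-way Relay Channel

All our schemes are Block Markov schemes with $I$ blocks of length $n$. We let $n\to\infty$ and then $I\to\infty$. Gaussian codebooks and dithers are drawn independently for each node and block, and messages with out-of-range indices are zero. A node whose block would violate its power constraint stays silent, and this is counted as an error. Each decoding step is analyzed in the system where all earlier decisions are correct. The union bound then gives a deterministic code.

In one direction alone, Decode-and-Forward achieves $\min_kc_{k,k+1}-O(1)$ by (F1), because each relay knows and cancels what its successor sends. This handles all pairs satisfying (1) in which one rate is $O(1)$.

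**Theorem 5.** *For $L=1$ and arbitrary powers and noise variances, $\mathcal R(\lambda)\ominus O(1)\subseteq\mathcal C$.*

*Proof.* Here $\theta=\lambda$. We write the argument for any $\theta\in[0,\lambda]$ so that it can be reused. Scale all powers and noise variances so that $N_2=1$. Let $\kappa$ be a large absolute constant. The $O(1)$ terms in the decoding conditions below do not depend on $\kappa$.

It suffices to take $R_a,R_b\ge0$ with $(R_a+2\kappa,R_b+2\kappa)\in\mathcal R(\theta)$, and to achieve rates of at least $R_a-\kappa$ and $R_b-\kappa$. Put
$$z=[R_a+R_b-M_2+\kappa]^+,\qquad r=[z-\kappa]^+,\qquad x=[z-\theta]^+.$$
By (1), $z\le\min(R_a,R_b)$ and $2^{2z}\le\frac14\min(P_1,P_3)$. We also have
$$R_a+x\le c_{23}-\kappa,\qquad R_b+x\le c_{21}-\kappa.\tag{15}$$
These follow from (1) when $x=0$, and from (2) when $x>0$.

*Codebook generation:* Split the message of Node 1 as $a=(a',a'')$, with rates $R_a-z$ and $r$. Split the message of Node 3 as $b=(b',b'')$, with rates $R_b-z$ and $r$. Each user $j$ has an *upper* Gaussian codebook of variance $P_j/2$, indexed by the first part of its message. It also has a *lower* Gaussian codebook of variance $2^{2z}$, indexed by the whole message. The user sends the sum of its two codewords. Denote the lower codewords of Nodes 1 and 3 by $\mathbf u$ and $\mathbf v$.

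*Decoding at the relay:* The lower codewords and the noise have conditional variance at most $6\cdot2^{2z}$. By (F1), the upper codewords are decodable if
$$R_a-z<c_{12}-z-3,\quad R_b-z<c_{32}-z-3,\quad R_a+R_b-2z<M_2-z-3.$$
These hold by (1) and the choice of $z$.

*Description of the lower layer:* The relay subtracts the upper codewords and divides by $G_{12}$. In each symbol it obtains
$$u+\Gamma v+Z_2/G_{12},\qquad\Gamma=G_{32}/G_{12}.$$
The ratio $\Gamma$ lies in a subinterval of $[\frac13,3]$ of length at most $6\delta$. Round the observation to an integer $\hat y$, round $\Gamma$ up to a multiple $\hat\Gamma$ of $2^{-z}$, and let $D=(\hat y,\hat\Gamma)$. By (F3),
$$H(D)\le z+[z-\lambda]^++O(1)\le z+x+O(1).$$
Furthermore, $\hat y=u+\hat\Gamma v+e$ with $Ee^2=O(1)$, because $|\hat\Gamma-\Gamma|\le2^{-z}$. As $\hat\Gamma\ge\frac13$, either of $u,v$ can be estimated from $D$ and the other with mean square error $O(1)$. Thus
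$$I(u;D|v)\ge z-O(1),\qquad I(v;D|u)\ge z-O(1).\tag{16}$$
The relay compresses the i.i.d. sequence $\mathbf D$, with vanishing error probability, into an index $s$ of rate $z+x+O(1)$. In the next block it sends a Gaussian codeword of variance $P_2/2$ indexed by $(a',b',s)$.

*Decoding at the users:* Node 3 knows $b'$, so it searches a codebook of rate $R_a+x+O(1)$. By (15) and (F1) it recovers $a'$ and $\mathbf D$. It also knows $\mathbf v$, so by (16) it can decode $a''$ over the memoryless channel $u\mapsto(D,v)$. If $r=0$ there is nothing to decode. Node 1 proceeds symmetrically. The resulting rates are $R_a-z+r\ge R_a-\kappa$ and $R_b-z+r\ge R_b-\kappa$. ∎

## VI. Two-way Two-relay Channel

Inequalities (13) and (14) suggest that forwarding gains only shifts load from one relay to the other. This is useful when one relay has spare receiving capacity. We let that relay decode everything, while the other acts as in Section V.

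**Theorem 6.** *For $L=2$ and arbitrary powers and noise variances, $\mathcal R(0)\ominus O(1)\subseteq\mathcal C$. Consequently,*
$$\mathcal R(\lambda)\ominus\big(\tfrac\lambda2+O(1)\big)\subseteq\mathcal C.$$

*Proof.* The second claim follows from the first, since $\mathcal R(\lambda)\ominus\frac\lambda2\subseteq\mathcal R(0)$.

Reflecting the line if necessary, assume $M_2\le M_3$. Adopt the setting of the previous proof with $\theta=0$, so that $x=z$. In addition to (15), we have
$$R_a+R_b+z\le M_3-\kappa.\tag{17}$$
If $z=0$, this holds because $R_a+R_b\le M_2-\kappa$. If $z>0$, the left side equals $2(R_a+R_b)-M_2+\kappa$, and (17) follows from (3).

*Encoding in block $i$:*

- Node 1 sends a new message $a_i$ in two layers, as before.
- Node 4 sends a new message $b_i$ of rate $R_b-z+r$, using one Gaussian codebook of variance $P_4/2$.
- Node 3 has already decoded $a=a_{i-2}$ and $b=b_{i-1}$. It forms $\tilde b$ by adding $a''$, modulo 2, to the first $nr$ bits of $b$. It splits $\tilde b$ into its first $n(R_b-z)$ bits $\tilde b'$ and its last $nr$ bits $\tilde b''$. It sends an upper codeword indexed by $(a',\tilde b')$ plus a lower codeword $\mathbf v$ indexed by $(a',\tilde b)$, with the same variances as before.
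- Node 2 forwards the two upper indices and the description $s$ obtained in block $i-1$.

*Decoding at Node 2:* This node decoded $a'_{i-2}$ earlier. The upper codebook of Node 3 therefore has effective rate $R_b-z$, and the analysis of Section V applies.

*Decoding at Node 1:* This node knows all the messages $a_i$. It recovers $\tilde b$ as in Section V and removes $a''$ to obtain $b$.

*Decoding at Node 3:* This node knows the index $\tilde b'$ that Node 2 is forwarding. It thus faces a multiple access channel with rates at most $R_a+z+O(1)$ and $R_b$. By (1), (15), (17) and (F1), it decodes both codewords. It then uses (16) and its own previous lower codeword to recover $a''_{i-1}$. At the end of block $i$ it knows $a_{i-1}$ and $b_i$, as the next block requires.

*Decoding at Node 4:* This node knows $b$, so it sees a superposition code for $a$. The upper index determines all of $a$ except the last $nr_0$ bits of $a''$, where $r_0=[r-(R_b-z)]^+$. Joint decoding succeeds [14] if
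$$R_a<I(X_3;Y_4|G_{34})$$
and, when $r_0>0$,
$$r_0<I(v;Y_4|X_3-v,G_{34}).$$
The first mutual information is at least $c_{34}-\frac32$, so the first condition follows from (1).

If $r_0>0$, then $z>\kappa$ and $r_0=2z-R_b-\kappa$. Since $N_2=1$ and $P_3/N_4\ge1$,
$$\tfrac12\log\frac1{N_4}\ge c_{34}-\tfrac12-c_{32}\ge R_a+2\kappa-\tfrac12-M_2=z-R_b+\kappa-\tfrac12.$$
The second mutual information is therefore at least
$$C\big(2^{2z}/4N_4\big)\ge2z-R_b+\kappa-\tfrac32>r_0.$$
All decoding steps succeed, and the rates are at least $R_a-\kappa$ and $R_b-\kappa$. ∎

For fixed $\delta$, Theorems 4 and 6 determine the capacity region of the Two-way Two-relay Channel up to a gap of order $\log\log\rho$ as $\rho\to\infty$.

## VII. Extension to more than two relays

For identical nodes, a lattice layer removes the additional gap $\lambda/2$ and works on lines of every length. The layer is kept weak enough that its gain mismatch stays at the noise level.

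**Theorem 7.** *If $P_k=P$ and $N_k=1$ for all $k$, then $\mathcal R(\lambda)\ominus O(1)\subseteq\mathcal C$ for every $L\ge1$. The constant does not depend on $L$, $P$ or $\delta$.*

*Proof.* By Theorem 5 we may assume $L\ge2$. Put $c=C(P)$ and $\mu=\min(\lambda,c)$. Then
$$\mathcal R(\lambda)=\{0\le R_a,R_b\le c:\ R_a+R_b\le c+\mu\}.$$
By symmetry and time sharing, it suffices to achieve $(c,\mu)$ to within $O(1)$. Decode-and-Forward does so when $\mu$ is below any fixed constant, so assume that $\mu$ is large.

*Codebook generation:* By Bertrand's postulate, choose an odd prime $p$ with
$$\tfrac12\min(\sqrt P,1/\delta)\le p\le\min(\sqrt P,1/\delta).$$
Then $\log p=\mu-O(1)$. All nodes use one random linear code $\phi:\mathbb F_p^\ell\to\mathbb F_p^n$.

*Encoding:* In block $i$, Node $j$ holds a vector $m_j(i)\in\mathbb F_p^\ell$. At the users this vector is a new message. With a uniform dither $\mathbf d_j$, the node forms
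$$\mathbf x_j=\big(\phi(m_j(i))+\mathbf d_j\big)\bmod p,$$
with entries in $\{-\frac{p-1}2,\dots,\frac{p-1}2\}$. These entries are i.i.d., have power at most $p^2/12$, and are independent of the code and the messages. Every node except Node $L+2$ adds an upper Gaussian codeword of variance $P/2$. This upper layer carries a further message from left to right by Decode-and-Forward.

*Decoding the upper layer:* Node $k$ cancels the upper codeword of Node $k+1$, which it already knows. The lattice layers and the noise have conditional variance at most $p^2$. By (F1), the upper layer supports every rate below $C(P/8p^2)\ge c-\log p-\frac32$.

*Decoding the lattice layer:* After removing the upper layer, relay $k$ has $x_{k-1}+x_{k+1}+e$ in each symbol, where
$$e=\sum_{j=k\pm1}(G_{jk}-1)x_j+Z_k.$$
Since $\delta p\le1$, we have $Ee^2\le2$. The relay rounds to the nearest integer and subtracts the dithers modulo $p$. It obtains $\phi(m_{k-1}(i)+m_{k+1}(i))$ plus independent i.i.d. noise, whose entropy is $O(1)$ by (F3). By (F2), the sum is decodable at rate $\log p-O(1)$. Each user decodes its neighbor's vector in the same way.

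*Forwarding:* As in the equal-power case of [1], each relay starts from $m_k(1)=0$ and sets
$$m_k(i+1)=m_{k-1}(i)+m_{k+1}(i).$$
Node 1 knows $m_1(i)$ and $m_2(i)$ for $i\le I$. It applies $m_{k+1}(i)=m_k(i+1)-m_{k-1}(i)$ for $k=2,\dots,L+1$ in turn, and so finds $m_{L+2}(i)$ for $i\le I-L$. The other user does the same from its end. The two layers together achieve $(c-O(1),\mu-O(1))$. ∎

**Corollary 8.** *Let $P_k=P$ and $N_k=1$ for all $k$, so that $\beta=\log(1+\delta\sqrt P)$. The symmetric capacity is*
$$C_{\rm sym}=\begin{cases}C(P)-\beta/3+O(1+\log(1+\beta)),&L=1,\\[2pt]C(P)-\beta/2+O(1+\log(1+\beta)),&L\ge2.\end{cases}$$
*In particular, $C(P)-C_{\rm sym}$ stays bounded if and only if $\delta\sqrt P$ does. For fixed $\delta$ and $P\to\infty$, the ratio $C_{\rm sym}/C(P)$ tends to $2/3$ if $L=1$, and to $1/2$ if $L\ge2$.*

*Proof.* The largest symmetric rate in $\mathcal R(\lambda)$ is $c-\frac13[c-\lambda]^+$ for $L=1$, and $c-\frac12[c-\lambda]^+$ for $L\ge2$. Also $\beta-1\le[c-\lambda]^+\le\beta$. Now apply Theorems 4 and 7. ∎

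**Remark 1.** With identical nodes and fixed $\delta$, merging either relay of the Two-way Two-relay Channel with its adjacent user gives a one-relay channel with $2/3$ of a degree of freedom per direction. The value $1/2$ therefore cannot be found by examining one relay at a time. With exact unit gains there is no such separation, since both channels have a full degree of freedom per direction [1], [2].

## VIII. Conclusion

When gains fluctuate independently over time and are known only locally, a relay can avoid decoding a limited amount of two-way traffic at little cost. Beyond that amount it must send its own randomness to its neighbors. For identical nodes this is worthwhile with one relay. With two or more, a weak lattice layer beneath Decode-and-Forward is optimal to within $O(1+\log(1+\beta))$ bits.

We have not determined whether the term $\log(1+\beta)$ can be removed, or whether the gap for two relays with arbitrary powers and noise variances can be made independent of $\delta$. For three or more relays with unequal links, Theorem 4 still holds, but we have no matching scheme in general.

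## Appendix: Proof of Lemma 1

Write $\log^+y=[\log y]^+$, and let
$$\tau^2=E\big[(G^-\Delta^-+G^+\Delta^+)^2\,\big|\,\Delta,G^-\big],$$
so that $E\tau^2\le2$. Since the two gains are independent,
$$I(\Delta;G)\ge I(\Delta;G^+|G^-)=I(\Delta,G^-;G^+).$$
The last quantity is the expected relative entropy of the conditional law of $G^+$ with respect to its uniform prior. For each value of $(\Delta,G^-)$, this relative entropy is nonnegative and equals $\log2\delta$ minus the conditional differential entropy.

If $\Delta^+\ne0$, the conditional variance of $G^+$ is at most $\tau^2/(\Delta^+)^2$. By the Gaussian entropy bound, the relative entropy is then at least
$$\log^+\frac{\delta|\Delta^+|}{\tau\sqrt{\pi e/2}}\ \ge\ \log(1+\delta|\Delta^+|)-1-\tfrac12\log\Big(1+\frac{\pi e\tau^2}2\Big).$$
The right-hand side is also a lower bound when $\Delta^+=0$, because it is negative there. Taking expectations, and using Jensen's inequality and $\frac12\log(1+\pi e)<2$, we get
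$$I(\Delta;G)\ge E\log(1+\delta|\Delta^+|)-3.\tag{18}$$

We may assume that $\Delta^+$ has a density, since otherwise $h(\Delta^+)=-\infty$. Let $J=\ln(1+\delta|\Delta^+|)$. The sign of $\Delta^+$ contributes at most one bit, so a change of variables gives
$$h(\Delta^+)\le1+h(|\Delta^+|)=1+h(J)+\log\frac1\delta+E\log(1+\delta|\Delta^+|).\tag{19}$$
The exponential law maximizes entropy among nonnegative variables with a given mean. With Jensen's inequality and $e\ln2<2$, this yields
$$h(J)\le\log(e\,EJ)\le1+\log\log(1+\delta E|\Delta^+|).$$
Substituting into (19) and subtracting (18) proves the lemma. ∎
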